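# Local Shortest-Flow-First Scheduling versus Centralized Control in a Datacenter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study flow delays in the packet network model of Shah and Xie: unit-capacity links, fixed routes, unlimited buffers, Poisson arrivals, and flow sizes known on arrival. Their centralized policy matches the delay of a processor-sharing queue at every hop. This can be far from optimal, because it does not favor short flows. We show that local rules come within a load-independent factor of every centralized policy, even one that knows the future, provided that the size distributions seen by different links agree up to a bounded ratio.

Under this condition, in an acyclic network of bounded depth, it suffices for each link always to send a packet of the smallest flow that it holds, with ties broken by random flow labels. This rule is within a constant factor of optimal for mean delay and mean slowdown simultaneously. The constant does not depend on the load, the size distribution or the number of links. In an arbitrary network with routes of at most $d$ hops, a paced version of the rule is within $O(d\log 2d)$ of optimal. It gives every flow a mean delay within $O(\log 2d)$ of the sum of its mean delays in isolated priority queues, one for each hop. Without the condition on the size distributions, this last factor is $O(\log(2d/\text{gap-to-capacity}))$, and no policy can avoid the logarithm of the gap, even with two links.

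## 1. Introduction

Shah and Xie [19] asked for the best delay that a datacenter network can achieve. Since a datacenter has a single operator, they allowed a central controller to make every decision. They constructed a policy under which a flow of size $x$, on a route with $d$ hops and load $\rho$, has mean delay $O(dx/(1-\rho)+d)$. In effect, each hop costs as much as a processor-sharing queue.

Processor sharing is not the optimum. On a single link, mean delay is minimized by serving the shortest remaining processing time first (SRPT) [18]. If sizes have a Pareto tail with exponent in $(1,2)$, SRPT has mean delay of order $\log(1/(1-\rho))$ rather than $1/(1-\rho)$ [14]. For this reason, designs such as pFabric [1] and Homa [15] give priority to short flows at the switches. Priorities, however, destroy the product-form structure on which network delay bounds usually rest. A low-priority stream leaves a link in bursts, and these bursts disturb every later link.

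Two questions follow. Can the single-link gain from size-based priority be obtained throughout a network, at all loads? And does it take a central controller? We show that, when links see comparable mixes of flow sizes, the gain can be obtained and local decisions suffice, up to factors that depend only on the depth or the route length.

### 1.1 Related Work

**Baseline performance:** Harrison et al. [10] proposed product-form delays as a benchmark for resource-sharing networks. The work of Shah and Xie [19], which is the closest to ours, attains this benchmark in acyclic packet networks. We replace the processor-sharing queue in the benchmark by a priority queue. The new benchmark is also a lower bound for all policies, up to a factor $2d$.

**Size-based scheduling:** Heavy-traffic optimality beyond one server has been proved by comparison with a single pooled server, for example in the M/G/k queue [9] and the generalized switch [21]. In networks, size-based priority can cause instability. This happens when flows need all their links simultaneously [20], and in multiclass networks with class-dependent service times [5]. In our model, data can wait between hops and a flow has the same size at every hop. Worst-case guarantees for routing jobs through trees use faster resources than the optimum has [11]. We use no extra capacity.

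**Datacenter transport:** Fastpass [16] is centralized, whereas pFabric and Homa are distributed. See [17] for a queueing perspective on size-based designs. Our first rule is an idealization of pFabric, with unlimited buffers and with original size in place of remaining size. To our knowledge, no load-independent approximation guarantee was known for such a rule in multihop networks.

**Pacing and emulation:** Several of our tools have precedents. Holding traffic between hops to limit bursts appears in rate-controlled priority queueing [22]. Random ranks are standard in packet routing [13]. Giving up a small rate at each hop to bound a supremum over time comes from stochastic network calculus [6], where it leads to $d\log d$ delay scaling in tandems [4]. Completing a stream to a Poisson process with dummy arrivals, and emulating a continuous-time queue in slotted time, follow [8, 12, 19].

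### 1.2 Our approach

We order the flows by size and reveal the arrival process in this order, rather than in order of time. Once all flows ahead of a given priority have been revealed, the trajectory of a flow of that priority is a known function of its arrival time. This gives martingale estimates that need no independence between queues.

Consider a flow at a link where the higher priorities leave spare capacity $\delta$. Priorities far above it carry most of the load. But they pass through the network so quickly that the work they hold upstream is small compared with the flow's natural waiting scale. The difficulty lies with the priorities just above it, whose delays are comparable to its own.

In a network of bounded depth, these nearby priorities amplify delays only a bounded number of times. In a general network, we prevent the amplification by pacing: the delay that a link imposes on a given priority may rise freely, but may fall only slowly. The nearby priorities are then dominated by a Poisson stream of slightly higher rate. Their total load is small, so the excess fits within $\delta$.

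### 1.3 Our Contributions

For Poisson arrivals with known sizes, we prove the following.

1. With bounded depth and comparable size mixes, local shortest-flow-first scheduling is within a constant factor of every centralized policy, at every admissible load.
2. With comparable size mixes, a paced local rule attains the sum of the isolated priority delays up to $O(\log 2d)$, for each flow and with exponential tails. Cycles are allowed.
3. With arbitrary size mixes and fixed $d\ge2$, the worst-case loss relative to this sum is of order exactly $\log(1/\text{gap-to-capacity})$ in heavy traffic.

### 1.4 Organization

Section 2 gives the model and Section 3 the results. Section 4 analyzes priority networks and treats bounded depth. Section 5 introduces pacing. Section 6 proves the lower bounds, and Section 7 discusses limitations.

## 2. Model and Notation

### 2.1 Network and Traffic

The network has a finite set of *nodes*. Each node is a unit-rate server with an unlimited buffer, and represents a directed link of the fabric. There are finitely many *routes*, each a sequence of at most $d$ distinct nodes. We write $v\in j$ or $j\ni v$ if route $j$ contains $v$.

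Draw an arc from $u$ to $v$ if some route visits $v$ immediately after $u$. The network has *depth at most $h$* if this graph is acyclic and every directed path has at most $h$ nodes. A three-tier fat tree with up-down routes has depth $6$, whatever its size.

The network is empty at time $0$. Flows of $x\in\{1,2,\dots\}$ packets arrive on route $j$ as independent Poisson processes of rates $\lambda_{j,x}$. We assume that

$$f_v=\sum_{j\ni v}\sum_x x\lambda_{j,x}\in(0,1)\quad\text{for every }v,$$

and put $\rho^*=\max_v f_v$. No higher moments are assumed.

Let $F_v(x)$ be the fraction of flows through $v$ that have size $x$. The *heterogeneity* $\kappa\in[1,\infty]$ is the least number such that

$$F_u(x)\le\kappa F_v(x)\quad\text{for all }u,v,x,$$

with $\kappa=\infty$ if there is none. If all routes have the same size distribution, then $\kappa=1$, whatever the traffic matrix. The definition concerns nodes only, so individual routes may differ greatly even when $\kappa$ is small.

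### 2.2 Network Dynamics

Our policies operate in slots of length one. A node sends at most one packet per slot, and that packet can be sent by the next node from the following slot on.

We compare them with a much larger class. A general *policy* may work in continuous time, divide data arbitrarily, and know all future arrivals. The only constraints are that each node works at rate at most one, and that no piece of data crosses a node before it has arrived and crossed the earlier nodes of its route.

A flow $\phi$ has arrival time $a_\phi$ and size $x_\phi$. Its delay $D_\phi$ lasts until all its data have crossed the last node. A weight $w\ge0$ is *admissible* if $w(x)/x$ is nonincreasing. The cost of a policy is

$$J_w=\limsup_{t\to\infty}\frac1t\,\mathbb E\sum_{\phi:\,a_\phi\le t}w(x_\phi)D_\phi ,$$

and $J_w^*$ is the infimum over all policies. Up to normalization, $w=1$ gives mean delay and $w(x)=1/x$ gives mean slowdown.

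### 2.3 Notation

Each flow receives an independent label $U$, uniform on $(0,1)$. Flows are ordered by size and then by label. For the analysis only, we encode this order by the *rank*

$$r=\sum_{y<x}F(y)+UF(x)\in(0,1),$$

where $F(x)$ is the fraction of all flows that have size $x$. The size $x(r)$ is nondecreasing in $r$. The triples (route, arrival time, rank) form a Poisson process of intensity $\lambda_j(r)\,da\,dr$, where $\lambda_j(r)=\lambda_{j,x(r)}/F(x(r))$. We write $D_j(a,r)$ for the delay of a flow added to this process at $(j,a,r)$.

For each node, define

$$\rho_v(r)=\sum_{j\ni v}\int_0^r\lambda_j(r')x(r')\,dr',\qquad \delta_v(r)=1-\rho_v(r),\qquad V_v(r)=\int_0^r x\,d\rho_v,$$

$$T_v(r)=\frac{x(r)}{\delta_v(r)}+\frac{V_v(r)}{2\delta_v(r)^2},\qquad T^*(r)=\max_vT_v(r).$$

The quantity $T_v(r)$ is the classical mean delay of rank $r$ in a preemptive priority queue fed directly by all the flows routed through $v$. It is nondecreasing in $r$. Our benchmark is

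$$B_w=\sum_j\int_0^1\lambda_j(r)\,w(x(r))\sum_{v\in j}T_v(r)\,dr .$$

Put $G_v=V_v/\delta_v$. Since $dG_v=(x/\delta_v+V_v/\delta_v^2)\,d\rho_v$, we have

$$\tfrac12G_v(R)\le\int_0^RT_v\,d\rho_v\le G_v(R).\tag{2.1}$$

For admissible $w$, there are numbers $R_y\in[0,1]$, $y>0$, such that

$$\frac{w(x(r))}{x(r)}=\int_0^\infty\mathbf 1\{r<R_y\}\,dy\quad\text{for almost every }r.\tag{2.2}$$

Hence $B_w=\sum_v\int_0^\infty\int_0^{R_y}T_v\,d\rho_v\,dy$.

For a random variable $Z\ge0$, let $\|Z\|=\inf\{b>0:\mathbb Ee^{Z/b}\le2\}$. This Orlicz norm is monotone and satisfies the triangle inequality for sums and integrals. We use three elementary facts.

- $\mathbb EZ\le\|Z\|$ and $\mathbb P(Z\ge y)\le2e^{-y/\|Z\|}$.
- If $\mathbb P(Z>y)\le2e^{-y/b}$ for all $y$, then $\|Z\|\le3b$.
- If $\mathbb Ee^{Z/b}\le M$ with $M\ge2$, then $\|Z\|\le b\log_2M$.

The letters $C$ and $c$ denote positive universal constants, which may change from line to line.

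## 3. Main Results

Under *shortest flow first* (SFF), in every slot each node sends a packet of the flow of least rank among those whose packets it holds. Sources inject all packets on arrival, and packets are forwarded individually. The rule has no parameters.

**Theorem 3.1.** *Consider a network as in Section 2, of depth at most $h$ and with $\kappa<\infty$. Under SFF,*

$$J_w\le(2h\kappa)^{Ch}J_w^*\quad\text{for every admissible }w.$$

*Moreover, $\|D_j(a,r)\|\le(2h\kappa)^{Ch}\,T^*(r)$ for all $j,a,r$.*

The second result removes the restriction on the topology, and bounds each flow's delay in terms of its own route. It concerns *paced SFF*, defined in Section 5. This rule has one parameter $\theta$. Each node uses only $\theta$ and the history of the flows that have reached it.

**Theorem 3.2.** *There are universal constants $c,C>0$ with the following property. Consider any network as in Section 2, and let*

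$$0<\theta\le c\,\max\Big\{\frac1{d^4\kappa^{16}},\ \frac{1-\rho^*}{d}\Big\}.\tag{3.1}$$

*Under paced SFF, for all $j,a,r$,*

$$\mathbb ED_j(a,r)\le\|D_j(a,r)\|\le C\log(1/\theta)\sum_{v\in j}T_v(r).\tag{3.2}$$

*Consequently, $J_w\le C\log(1/\theta)\,B_w\le2Cd\log(1/\theta)\,J_w^*$ for every admissible $w$.*

With equality in (3.1), the factor $\log(1/\theta)$ is of order

$$\log\Big(2d\min\Big\{\kappa,\frac1{1-\rho^*}\Big\}\Big).\tag{3.3}$$

For bounded $\kappa$, one value of $\theta$ therefore serves all loads and all size distributions.

Both comparisons with the optimum rest on a standard work-conservation argument (compare [7]).

**Proposition 3.3.** *For every network as in Section 2 and every admissible $w$, we have $J_w^*\ge B_w/(2d)$.*

The last theorem shows that the dependence on $\kappa$ and $\rho^*$ in (3.3) cannot be improved, even by a central controller.

**Theorem 3.4.** *For every sufficiently large integer $n$, there is a network with two nodes, $1-\rho^*=n^{-4}$ and $\kappa\le2n^6$, in which $B_1<\infty$ and $J_1^*\ge c\,(\log n)\,B_1$.*

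**Remark 3.5.** Suppose that all routes have the same size distribution. Let $\mathrm{SRPT}(f)$ be the optimal mean delay of a single link with this distribution and load $f$. Proposition 3.3, applied to one node, gives $\int_0^1T_v(r)\,dr\le2\,\mathrm{SRPT}(f_v)$. With $\theta=cd^{-4}$, the mean delay on route $j$ under paced SFF is thus at most

$$C\log(2d)\sum_{v\in j}\mathrm{SRPT}(f_v).$$

For a fixed distribution with a Pareto tail of exponent in $(1,2)$, this grows logarithmically in $1/(1-\max_{v\in j}f_v)$. Under the policy of [19], the mean delay grows linearly in the same quantity.

## 4. Scheduling: Priority by Size

We first isolate the properties that our two rules share. We then derive a recursive delay estimate and apply it to SFF.

### 4.1 Priority Systems

Consider a continuous-time system in which each node works at unit rate on the available data of least rank. Suppose that, for each $r$, the motion of the flows of rank below $r$ is determined by their own arrivals.

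Let $\Gamma_v(a,r)$ be the first time $t$ such that, during $[a,t]$, node $v$ has spent $x(r)$ time units not serving ranks below $r$. It is almost surely finite because $f_v<1$, and it is nondecreasing in $a$. Put

$$S_v(a,r)=\Gamma_v(a,r)-a,\qquad\tau_v(r)=\sup_{a\ge0}\|S_v(a,r)\|\ge1.$$

For a process $Z$ and a slope $\sigma\in(0,1]$, write

$$Z^\sigma(t)=\sup_{0\le s\le t}\{Z(s)-\sigma(t-s)\}.$$

**Definition 4.1.** Such a system is a *priority system with slope $\sigma\le1/(2d)$* if the following holds. For every route $j=(v_1,\dots,v_k)$ and every $(a,r)$, there are times $a\le a_1\le\dots\le a_{k+1}$ such that:

1. they are measurable functions of $(a,r)$ and of the arrivals of rank below $r$;
2. $a_1\le a+1$ and $a_{i+1}\le a_i+S^\sigma_{v_i}(a_i,r)$;
3. a flow $(j,a,r)$ has all its data available at $v_i$ by time $a_i$, and is delivered by time $a_{k+1}$.

We write $e_{j,v_i}(a,r)=a_i$.

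SFF is a priority system with any such slope. Packets become available at integer times, so its nodes follow preemptive priority when viewed in continuous time. Take $a_1=\lceil a\rceil$ and $a_{i+1}=\Gamma_{v_i}(a_i,r)$. If the whole flow has reached $v_i$ by time $a_i$, then from $a_i$ until it finishes it receives all the time not used by smaller ranks. This gives property 3.

Our main probabilistic tool is the exponential martingale of a marked Poisson process [3, Chapter VIII], with rank playing the role of time. Let $\Pi$ be a Poisson process with intensity $\mu$, whose points have continuously distributed ranks. Let $g(z)$ be a bounded measurable function of $z$ and of the points of $\Pi$ of smaller rank than $z$. Assume that $g$ vanishes outside a fixed set of finite $\mu$-measure. Then

$$\mathbb E\exp\Big(\sum_{z\in\Pi}g(z)-\int(e^g-1)\,d\mu\Big)=1.\tag{4.1}$$

### 4.2 From Nodes to Routes

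**Lemma 4.2.** *Let $Z\ge0$ satisfy $\|Z(s)\|\le\ell$ for all $s$. Suppose that $Z(s)+s$ is nondecreasing, or that $Z(s)-s$ is nonincreasing. Then $\|Z^\sigma(t)\|\le C\ell\log(2/\sigma)$ for all $t$ and all $\sigma\in(0,1]$.*

*Proof.* Let $s_n=(t-n\ell)_+$ for $0\le n\le\lceil t/\ell\rceil$. Under either assumption, $Z(s)\le\max\{Z(s_n),Z(s_{n+1})\}+\ell$ on $[s_{n+1},s_n]$. Hence

$$Z^\sigma(t)\le2\ell+\max_n\{Z(s_n)-\sigma n\ell\}.$$

It follows that $\mathbb Ee^{Z^\sigma(t)/\ell}\le2e^2\sum_{n\ge0}e^{-\sigma n}\le30/\sigma$. ∎

To measure the traffic still on its way to node $v$, define the *lag*

$$L_{j,v}(s,r)=\operatorname{Leb}\{a\in[0,s]:e_{j,v}(a,r)\ge s\}.$$

The function $s-L_{j,v}(s,r)=\operatorname{Leb}\{a\ge0:e_{j,v}(a,r)<s\}$ is nondecreasing in $s$, so Lemma 4.2 applies to lags. Write $u\prec_jv$ if route $j$ visits $u$ before $v$.

**Lemma 4.3.** *In a priority system with slope $\sigma$,*

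$$\|L_{j,v}(s,r)\|\le C+C\log(2/\sigma)\sum_{u\prec_jv}\tau_u(r),\qquad\|D_j(a,r)\|\le C\log(2/\sigma)\sum_{u\in j}\tau_u(r).$$

*Proof.* We claim that $a\le s\le a_i$ implies

$$s-a\le2+2\sum_{l<i}S^\sigma_{v_l}(s,r).\tag{4.2}$$

This is clear if $s\le a_1$. Otherwise, let $m<i$ be the largest index with $a_m<s$. For $l\le m$, we have $S^\sigma_{v_l}(a_l,r)\le S^\sigma_{v_l}(s,r)+\sigma(s-a)$. Therefore

$$s-a\le a_{m+1}-a\le1+\sum_{l\le m}S^\sigma_{v_l}(s,r)+d\sigma(s-a),$$

and (4.2) follows from $d\sigma\le1/2$.

Thus $L_{j,v_i}(s,r)$ is at most the right side of (4.2). Since $S_v(s,r)+s$ is nondecreasing, Lemma 4.2 gives the first bound.

If $D_j(a,r)>y$, then (4.2) holds with $i=k+1$ at the deterministic time $s=a+y$. Its right side has norm at most $b=C\log(2/\sigma)\sum_{u\in j}\tau_u(r)$. So $\mathbb P(D_j(a,r)>y)\le2e^{-y/b}$, which gives the second bound. ∎

### 4.3 The Delay at One Node

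The influence of upstream nodes enters through

$$m_v(r)=\sum_{j\ni v}\lambda_j(r)\,x(r)\sum_{u\prec_jv}\tau_u(r).$$

**Definition 4.4.** Fix $v$ and $r$. A number $r_0\in[0,r]$ is a *valid cut* if the following holds for every $t$, possibly on an enlarged probability space. In each subinterval of $[0,t]$, the data of ranks in $[r_0,r)$ that become available at $v$ are bounded by the increment of a compound Poisson process $P$ with

- jumps at most $x(r)$,
- variance per unit time at most $2V_v(r)$, and
- mean per unit time at most $\rho_v(r)-\rho_v(r_0)+\delta_v(r)/8$.

The cut $r_0=r$ is always valid, with $P=0$.

**Proposition 4.5.** *There is a universal constant $C_1$ such that, in a priority system with slope $\sigma$ and for every valid cut $r_0$,*

$$\tau_v(r)\le C_1T_v(r)+\frac{C_1\log(2/\sigma)}{\delta_v(r)}\int_0^{r_0}m_v(r')\log\frac{2\delta_v(r')}{\delta_v(r)}\,dr'.\tag{4.3}$$

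*Proof.* Write $x=x(r)$, $\delta=\delta_v(r)$, $V=V_v(r)$ and $b=\delta T_v(r)=x+V/(2\delta)$.

**Step 1: reduction to incoming work.** Let $I[s,t]$ be the amount of data of rank below $r$ that becomes available at $v$ during $[s,t]$. Put

$$Y(t)=\sup_{0\le s\le t}\{I[s,t]-(1-\delta/2)(t-s)\}.$$

Suppose that $S_v(a,r)>y$, and let $t=a+y$. Let $s\le a$ be the start of the busy period for ranks below $r$ that is in progress at time $a$, with $s=a$ if there is none. During $[s,t]$, the node serves these ranks for at least $t-s-x$ time units. All this work became available in $[s,t]$. Hence

$$S_v(a,r)>y\quad\Longrightarrow\quad Y(a+y)+x\ge\delta y/2 .$$

The tail characterization of the norm now gives

$$\tau_v(r)\le\frac C\delta\Big(x+\sup_t\|Y(t)\|\Big).\tag{4.4}$$

**Step 2: splitting the work.** Fix $t$. Among the flows routed through $v$ with rank below $r_0$, let $A[s,t]$ be the total size of those that enter the network in $[s,t]$. Let $Q(s)$ be the total size of those $(j,a,r')$ for which $a<s\le e_{j,v}(a,r')$. Then

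$$I[s,t]\le A[s,t]+P[s,t]+Q(s).$$

The mean rates $\bar A$ and $\bar P$ of $A$ and $P$ sum to at most $1-7\delta/8$. So $Y(t)\le Y_A+Y_P+Y_Q$, where

$$Y_A=\sup_s\{A[s,t]-(\bar A+\delta/8)(t-s)\},\qquad Y_Q=\sup_s\{Q(s)-\delta(t-s)/8\},$$

and $Y_P$ is defined like $Y_A$.

Both $A$ and $P$ are compound Poisson, with jumps at most $x$ and variance rate at most $2V$. Let $\eta=1/(32b)$, so that $\eta x\le1$ and $2V\eta\le\delta/8$. We have $e^z-1-z\le z^2$ on $[0,1]$. Hence $\exp\{\eta(A[s,t]-(\bar A+\delta/8)(t-s))\}$ is a supermartingale as $s$ decreases from $t$. This gives $\mathbb P(Y_A>y)\le e^{-\eta y}$, and the same holds for $Y_P$. Thus

$$\|Y_A\|+\|Y_P\|\le Cb.\tag{4.5}$$

**Step 3: upstream work.** For $i\ge0$, let *band $i$* consist of the ranks $r'<r_0$ with $2^i\delta\le\delta_v(r')<2^{i+1}\delta$. Its load at $v$ is at most $2^i\delta$. Its sizes are at most $x_i=4b\,2^{-i}$. For $i=0$, this holds because $x(r')\le x\le b$. For $i\ge1$, it follows from

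$$x(r')\,(\delta_v(r')-\delta)\le\int_{r'}^rx\,d\rho_v\le V\le2b\delta.\tag{4.6}$$

Let $Q_i$ be the contribution of band $i$ to $Q$, and put $\gamma_i=2^{-i}\delta/16$. Since $\sum_i\gamma_i=\delta/8$,

$$Y_Q\le\sum_iY_i,\qquad Y_i=\sup_s\{Q_i(s)-\gamma_i(t-s)\}.$$

Fix $i$. Let $\Delta=x_i/(2^i\delta)$ and $s_n=(t-n\Delta)_+$. Define

$$U(s)=\sum_{j\ni v}\int_{\text{band }i}\lambda_j(r')\,x(r')\,L_{j,v}(s,r')\,dr'.$$

For $1\le n\le\lceil t/\Delta\rceil$, let $Z_n$ be the total size of the band-$i$ flows $(j,a,r')$ through $v$ with $a\le s_{n-1}$ and $e_{j,v}(a,r')\ge s_n$. Then $Q_i(s)\le Z_n$ on $[s_n,s_{n-1}]$.

Whether a point $(j,a,r')$ meets these conditions is determined by the flows of smaller rank. Apply (4.1) with $g=x(r')/x_i$ on the points that meet them and $g=0$ elsewhere. We have $0\le g\le1$, so $e^g-1\le2g$. Also,

$$x_i\int g\,d\mu\le U(s_n)+2^i\delta\Delta=U(s_n)+x_i .$$

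Therefore $E_n=Z_n-2U(s_n)-2x_i$ satisfies $\mathbb Ee^{E_n/x_i}\le1$.

For $s\in[s_n,s_{n-1}]$, both $t-s\ge t-s_n-\Delta$ and $t-s\ge(n-1)\Delta$ hold. Using $\gamma_i\Delta=4^{-i}x_i/16$, we obtain

$$Y_i\le3x_i+2\sup_s\Big\{U(s)-\frac{\gamma_i}4(t-s)\Big\}+\max_n\Big(E_n-\frac{(n-1)x_i}{32\cdot4^i}\Big)_+ .\tag{4.7}$$

Call the last term $E$. Then

$$\mathbb Ee^{E/x_i}\le1+\sum_{n\ge0}e^{-n/(32\cdot4^i)}\le1+64\cdot4^i,$$

so $\|E\|\le C(i+1)x_i$.

Next put $\sigma_i=4^{-i}/64$. The band has load at most $2^i\delta$, and $2^i\delta\sigma_i=\gamma_i/4$. So the supremum in (4.7) is at most

$$\sum_{j\ni v}\int_{\text{band }i}\lambda_j(r')\,x(r')\,L^{\sigma_i}_{j,v}(t,r')\,dr'.$$

Lemmas 4.2 and 4.3 bound the norm of each $L^{\sigma_i}_{j,v}(t,r')$. Altogether,

$$\|Y_i\|\le C(i+1)\Big(x_i+\int_{\text{band }i}d\rho_v+\log(2/\sigma)\int_{\text{band }i}m_v(r')\,dr'\Big).$$

**Step 4: summing the bands.** On band $i$, we have $i+1\le\log_2(2\delta_v(r')/\delta)$. The first terms sum to at most $Cb$. The second terms sum to at most $C\rho_v(r)\log(2/\delta)$. Sizes are at least one, so $\rho_v(r)\le V$, and this is at most $CV/\delta\le Cb$. Hence

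$$\|Y_Q\|\le Cb+C\log(2/\sigma)\int_0^{r_0}m_v(r')\log\frac{2\delta_v(r')}\delta\,dr'.$$

Together with (4.4) and (4.5), this proves (4.3). ∎

The next lemma shows that distant priorities contribute little to (4.3). It is the only place where the definition of $\kappa$ is used.

**Lemma 4.6.** *If $\kappa<\infty$, then for all $v$, $r$ and $M\ge2$,*

$$\int_{\{r':\,\delta_v(r')\ge M\delta_v(r)\}}T^*(r')\log^2\frac{2\delta_v(r')}{\delta_v(r)}\,d\rho_v(r')\le\frac{C\kappa^6}{\sqrt M}\,G_v(r).$$

*The same bound holds with $\log$ in place of $\log^2$.*

*Proof.* Write $\delta=\delta_v(r)$, $V=V_v(r)$ and $\delta'=\delta_v(r')\ge2\delta$. If such an $r'$ exists, then $f_v\ge1-\delta\ge1/2$.

Let $u$ be any node. The size distributions of $u$ and $v$ agree up to a factor $\kappa$, and hence so do their means. So the probability measures $d\rho_u/f_u$ and $d\rho_v/f_v$ agree up to a factor $\kappa^2$. It follows that

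$$\delta_u(r')\ge1-\frac{\rho_u(r')}{f_u}\ge\frac{f_v-\rho_v(r')}{\kappa^2f_v}\ge\frac{\delta'-\delta}{\kappa^2}\ge\frac{\delta'}{2\kappa^2},\qquad V_u(r')\le2\kappa^2V.$$

As in (4.6), $x(r')\le2V/\delta'$. Substituting these three bounds gives $T_u(r')\le8\kappa^6V/\delta'^2$.

With the change of variable $z=\delta'/\delta$, the integral is at most

$$8\kappa^6\frac V\delta\int_M^\infty\frac{\log^2(2z)}{z^2}\,dz\le\frac{C\kappa^6}{\sqrt M}\,G_v(r).$$

The last assertion follows from $\log(2z)\ge1$ for $z\ge2$. ∎

### 4.4 Networks of Bounded Depth

*Proof of Theorem 3.1.* We may take $d=h$. Use $\sigma=1/(2h)$ and the cut $r_0=r$. Note that $\log(2/\sigma)\le2h$. The *level* of a node is the largest number of nodes on a directed path ending at it. Levels lie in $\{1,\dots,h\}$ and increase strictly along each route.

**A bound for each flow.** Let $K=C_2h^2\kappa^6$, with $C_2$ a sufficiently large universal constant. We show by induction that $\tau_v(r)\le K^kT^*(r)$ for all nodes $v$ of level at most $k$.

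At level one, $m_v=0$. In general, the induction hypothesis gives

$$m_v(r')\,dr'\le hK^{k-1}T^*(r')\,d\rho_v(r').\tag{4.8}$$

Split the integral in (4.3) according to whether $\delta_v(r')<2\delta_v(r)$. The ranks $r'<r$ satisfying this inequality have load at most $\delta_v(r)$, and $T^*(r')\le T^*(r)$ for them. For the other ranks, use Lemma 4.6 with $M=2$, together with $G_v(r)\le2\delta_v(r)T^*(r)$. This yields

$$\tau_v(r)\le C_1T^*(r)+Ch^2\kappa^6K^{k-1}T^*(r)\le K^kT^*(r).$$

Lemma 4.3 now gives the second assertion of the theorem.

**The total cost.** The loads of different nodes may be very different, so the cost requires a finer estimate. For $R<1$, define

$$\Phi_k(R)=\sum_{v:\ \mathrm{level}(v)\le k}\int_0^R\tau_v\,d\rho_v,\qquad\Phi_0=0.$$

Integrate (4.3) against $d\rho_v(r)$ over $(0,R)$, and exchange the order of integration. Since

$$\int_{r'}^R\log\frac{2\delta_v(r')}{\delta_v(r)}\,\frac{d\rho_v(r)}{\delta_v(r)}\le\frac12\log^2\frac{2\delta_v(r')}{\delta_v(R)},$$

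we obtain from (2.1) that

$$\int_0^R\tau_v\,d\rho_v\le C_1G_v(R)+Ch\int_0^Rm_v(r')\log^2\frac{2\delta_v(r')}{\delta_v(R)}\,dr'.$$

Let $v$ have level at most $k$. Where $\delta_v(r')\ge2\delta_v(R)$, use (4.8) and Lemma 4.6. Elsewhere the logarithm is bounded. Thus

$$\int_0^R\tau_v\,d\rho_v\le CK^kG_v(R)+Ch\int_0^Rm_v(r')\,dr'.$$

Now sum over these nodes. In $\sum_vm_v$, each pair consisting of a route $j$ and a node $u\in j$ appears at most $h$ times, and only if $u$ has level below $k$. Hence

$$\Phi_k(R)\le CK^k\sum_vG_v(R)+Ch^2\,\Phi_{k-1}(R).$$

Iterating gives $\Phi_h(R)\le(2h\kappa)^{Ch}\sum_vG_v(R)$. This extends to $R=1$ by monotone convergence.

Finally, the Campbell–Mecke formula gives

$$J_w\le\sum_j\int_0^1\lambda_j(r)\,w(x(r))\sup_a\mathbb ED_j(a,r)\,dr.\tag{4.9}$$

By Lemma 4.3, (2.2) and (2.1),

$$J_w\le Ch\int_0^\infty\Phi_h(R_y)\,dy\le(2h\kappa)^{Ch}B_w .$$

Proposition 3.3, proved in Section 6, completes the proof. ∎

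## 5. Congestion Control: Hop-by-Hop Pacing

We define paced SFF through a continuous-time reference system, show that a slotted network can emulate it, and then bound its delays.

### 5.1 The Pacing Rule

In the reference system, a flow becomes available at its first node on arrival. Each node serves the available flow of least rank, with preemption. A flow of rank $r$ that becomes available at $v$ at time $a$ finishes service there at time $\Gamma_v(a,r)$. It is then held, and becomes available in its entirety at the next node at time

$$a+S_v^\theta(a,r)=\sup_{0\le a'\le a}\{\Gamma_v(a',r)+(1-\theta)(a-a')\}.\tag{5.1}$$

In words, a flow is held at least as long as an identical flow arriving $u$ time units earlier would have stayed, less $\theta u$.

Since $\Gamma_v(a',r)\le\Gamma_v(a,r)$ for $a'\le a$, the node can evaluate (5.1) from its own service history when the flow finishes. The value depends only on flows of smaller rank. For $\theta\le1/(2d)$, the reference system is therefore a priority system with slope $\theta$, with $a_1=a$ and $a_{i+1}=a_i+S^\theta_{v_i}(a_i,r)$.

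**Emulation scheme.** Under *paced SFF*, a flow that becomes available at $v$ at time $a$ in the reference system becomes eligible at $v$ at time $\lceil a\rceil$. It carries the exact value $a$ with it. In every slot, each node sends an eligible packet of least rank. At each integer time, a node knows all its reference arrivals so far, so it can simulate its own reference queue.

**Lemma 5.1.** *If a flow finishes service at $v$ at time $t$ in the reference system, it finishes at $v$ by time $\lceil t\rceil$ under paced SFF. Hence the scheme is feasible, and it increases each flow's delay by less than one.*

*Proof.* Consider only the packets whose rank is at most that of the given flow. In the reference system, all such packets that become available before $t$ are served by $t$. The flow has size at least one, so it is eligible by time $\lceil t\rceil-1$.

Suppose that it is unfinished at time $\lceil t\rceil$. Let $k\le\lceil t\rceil-1$ be the last integer time by which all packets eligible before $k$ have been sent. The node is busy throughout $[k,\lceil t\rceil]$ and work remains. So at least $\lceil t\rceil-k+1$ packets become eligible in $[k,\lceil t\rceil-1]$.

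In the reference system, these packets become available strictly after $k-1$ and before $t$, and are served by $t$. Their number is therefore less than $t-k+1$, a contradiction.

The time (5.1) is at least $t$, so each flow has been fully transmitted when it becomes eligible at the next node. ∎

From now on, we work in the reference system.

### 5.2 Poisson Domination

**Lemma 5.2.** *Let $\theta\le1/(2d)$. Any $r_0\in[0,r]$ with $2d\theta\,(\rho_v(r)-\rho_v(r_0))\le\delta_v(r)/8$ is a valid cut.*

*Proof.* When $a$ increases by $u$, the time (5.1) increases by at least $(1-\theta)u$. Hence $e_{j,v}(a,r')$ increases by at least $(1-\theta)^du$. The image of Lebesgue measure under $a\mapsto e_{j,v}(a,r')$ therefore has a density

$$p_j(s,r')\le(1-\theta)^{-d}\le1+2d\theta .$$

Define this density by upper limits of difference quotients. It is then a measurable function of $(s,r')$ and of the flows of rank below $r'$.

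Introduce an independent Poisson process of points $(j,s,r',z)$, with $j\ni v$, $z\in[0,1+2d\theta]$ and intensity $\lambda_j(r')\,ds\,dr'\,dz$. Call $(j,s,r')$ a *dummy* if $z>p_j(s,r')$. Dummies exist only in this proof and do not affect the network. Let $\Pi'$ consist of the dummies and the points $(j,e_{j,v}(a,r'),r')$ of the real flows through $v$, restricted to times in $[0,t]$ and ranks in $[r_0,r)$.

Let $q\ge0$ be a bounded deterministic function on this domain, extended by zero. Apply (4.1) to the union of the real and auxiliary processes. Take $g=-q(j,e_{j,v}(a,r'),r')$ for real points, and $g=-q(j,s,r')\mathbf 1\{z>p_j(s,r')\}$ for auxiliary points. The two processes contribute the densities $p_j$ and $1+2d\theta-p_j$, so

$$\int(e^g-1)\,d\mu=(1+2d\theta)\sum_{j\ni v}\iint\big(e^{-q(j,s,r')}-1\big)\lambda_j(r')\,ds\,dr'.$$

This quantity is deterministic. So (4.1) says that $\Pi'$ has the Laplace functional of a Poisson process of intensity $(1+2d\theta)\lambda_j(r')\,ds\,dr'$.

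Give each point of $\Pi'$ its size $x(r')$. The resulting compound Poisson process dominates the real data. Its jumps are at most $x(r)$, its variance rate is at most $2V_v(r)$, and its mean rate is $(1+2d\theta)(\rho_v(r)-\rho_v(r_0))$. ∎

### 5.3 Delay under Pacing

*Proof of Theorem 3.2.* Take $c\le1/32$ in (3.1), and put $M=1/(16d\theta)\ge2$. We claim that

$$\tau_v(r)\le2C_1T_v(r)\quad\text{for all }v\text{ and }r.\tag{5.2}$$

Given $v$ and $r$, let

$$r_0=\min\{r'\in[0,r]:\delta_v(r')\le M\delta_v(r)\}.$$

Then $\rho_v(r)-\rho_v(r_0)\le M\delta_v(r)$, so $r_0$ is a valid cut by Lemma 5.2. If $r_0=0$, then (5.2) follows directly from (4.3). This is always the case when $\theta\le c(1-\rho^*)/d$, since then $M\delta_v(r)\ge1$.

It remains to treat $\theta\le cd^{-4}\kappa^{-16}$. We use induction on the integer

$$\nu(r)=\Big\lfloor\frac{\sum_u\rho_u(r)}{1-\rho^*}\Big\rfloor .$$

If $r_0>0$, then $\rho_v(r)-\rho_v(r_0)=(M-1)\delta_v(r)\ge1-\rho^*$. Hence $\nu(r')<\nu(r)$ for every $r'<r_0$. In particular, $\nu(r)=0$ forces $r_0=0$, which starts the induction.

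For $r'<r_0$, the induction hypothesis gives

$$m_v(r')\,dr'\le2C_1d\,T^*(r')\,d\rho_v(r'),$$

and $\delta_v(r')>M\delta_v(r)$ by the choice of $r_0$. Insert this in (4.3), apply Lemma 4.6, and use $G_v(r)/\delta_v(r)\le2T_v(r)$. The result is

$$\tau_v(r)\le C_1T_v(r)\Big(1+C\,d^{3/2}\kappa^6\,\theta^{1/2}\log(2/\theta)\Big).$$

We have $\theta^{1/2}\log(2/\theta)\le C\theta^{3/8}\le Cc^{3/8}d^{-3/2}\kappa^{-6}$. So the bracket is at most $2$ when $c$ is a sufficiently small universal constant. This proves (5.2).

Lemmas 4.3 and 5.1 now give (3.2), the additional slot being absorbed because $T_v(r)\ge1$. The cost bounds follow from (4.9) and Proposition 3.3. ∎

## 6. Lower Bounds for All Policies

### 6.1 Work Conservation

*Proof of Proposition 3.3.* Fix a policy. Consider the flows of rank below $R$ that are routed through $v$. Let $W_v^R(s)$ be the amount of their data that has entered the network by time $s$ and has not crossed $v$.

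Node $v$ works at rate at most one. So $W_v^R(s)$ is at least the workload of an initially empty M/G/1 queue fed directly by these flows. By the Pollaczek–Khinchine formula, the mean of that workload increases to $G_v(R)/2$ as $s\to\infty$.

A flow $\phi$ contributes at most $x_\phi$ to $W_v^R$, and does so for at most $D_\phi$ time units. By (2.2),

$$\sum_{\phi\text{ through }v,\ a_\phi\le t}w(x_\phi)D_\phi\ \ge\ \int_0^\infty\int_0^tW_v^{R_y}(s)\,ds\,dy .$$

Sum over $v$, noting that each flow is counted at most $d$ times. Take expectations, divide by $t$, and apply Fatou's lemma and (2.1). This gives

$$d\,J_w\ge\frac12\sum_v\int_0^\infty G_v(R_y)\,dy\ge\frac12B_w .\qquad∎$$

### 6.2 The Cost of Different Size Mixes

In the construction below, large flows cross two nodes. The first node has large, fast fluctuations. The second has so little spare capacity that it remembers the largest of many such fluctuations. A related effect lies behind the logarithmic safety stocks of heavy-traffic control [2].

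*Proof of Theorem 3.4.* We use flows of $1$, $n$ and $n^2$ packets, and measure time and data in units of $n$. This rescaling changes neither $J_1$ nor $B_1$. The traffic is as follows.

| Route | Size | Load |
|---|---|---|
| $(1,2)$ | $n$ | $n^{-2}$ |
| $(1)$ | $1$ | $1-n^{-2}-n^{-3}-n^{-5}$ |
| $(2)$ | $1/n$ | $1-n^{-2}-n^{-4}-n^{-5}$ |
| $(1)$ | $1/n$ | $n^{-5}$ |
| $(2)$ | $1$ | $n^{-5}$ |

The gaps to capacity of nodes 1 and 2 are $n^{-3}$ and $n^{-4}$. The last two rows serve only to make $\kappa$ finite. Each size has probability at least $n^{-6}/2$ at each node, so $\kappa\le2n^6$.

**The benchmark.** By (2.1), size $x$ at node $v$ contributes at most $G_v(R)/x$ to $B_1$, where $R$ is the upper end of the ranks of that size. For the sizes $1/n$, $1$ and $n$, these bounds are at most $1$, $n^2$ and $2n^2$ at node 1. They are at most $n^2$, $3n$ and $3n^2$ at node 2. Hence $B_1\le8n^2$ for large $n$.

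**A pathwise inequality.** Fix a policy, and let $N(t)$ be the number of flows in the network. Let $A_v(s,t]$ be the total size of the flows routed through $v$ that arrive in $(s,t]$. Let $W_v(t)$ be the amount of arrived data that has still to cross $v$.

One-hop flows contribute at most $N(s)$ to $W_1(s)$. The rest of $W_1(s)$ must also cross node 2. So, for $s\le t$,

$$nN(t)\ge W_2(t)\ge W_1(s)-N(s)+A_2(s,t]-(t-s).$$

Put $\Delta=n^6(\log n)/100$ and $k=\lfloor\sqrt n\rfloor$. For $t\ge(k+1)\Delta$, let $s_i=t-i\Delta$. We have $W_1(s_i)\ge(A_1(s_{i+1},s_i]-\Delta)_+$, and therefore

$$nN(t)+\sum_{i=1}^kN(s_i)\ \ge\ \max_{1\le i\le k}\big(A_1(s_{i+1},s_i]-\Delta\big)_+-\max_{1\le i\le k}\big(i\Delta-A_2(s_i,t]\big).\tag{6.1}$$

The right side does not depend on the policy.

**The two maxima.** The $k$ variables $A_1(s_{i+1},s_i]-\Delta$ are independent. Each has mean $-n^3(\log n)/100$, variance $(1+o(1))\Delta$, and third cumulant at most $3\Delta$. For large $n$, the level $n^3(\log n)/100$ lies at most $\frac14\sqrt{\log n}$ standard deviations above the mean. The Berry–Esseen error for these compound Poisson variables is $O(\Delta^{-1/2})$. So each exceeds the level with probability at least $n^{-1/4}$, and one of them does with probability at least $1/2$. The first maximum in (6.1) thus has mean at least $n^3(\log n)/200$.

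The process $A_2$ has mean rate $1-n^{-4}$ and variance rate at most $3/n$. By Doob's inequality, the second maximum has mean at most

$$k\Delta n^{-4}+2\sqrt{3k\Delta/n}=o(n^3).$$

For large $n$, the left side of (6.1) therefore has mean at least $n^3(\log n)/300$. Average over $t$, and use $n+k\le2n$ and $\int_0^tN(s)\,ds\le\sum_{a_\phi\le t}D_\phi$. We conclude that

$$J_1\ge\frac{n^2\log n}{600}\ge\frac{\log n}{4800}\,B_1 .\qquad∎$$

## 7. Discussion

For fabrics of fixed depth with comparable size mixes, our results answer the question of [19] up to a constant factor. The optimal mean delay is of the order of the explicit single-link benchmark, and a local priority rule attains this order without any congestion control. The same rule does so for mean slowdown. In this setting, a central controller can improve these costs by at most a constant factor, however close the load is to capacity.

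The constants that we obtain are large, so the theorems describe scaling and do not predict the gain from a particular controller. They rely on Poisson arrivals, known sizes, fixed routes and unlimited buffers. Keeping buffers small and choosing paths remain possible reasons for centralization. Also, as on a single link, the largest flows may wait longer under size-based priority than under processor sharing.

Two questions remain open. First, we do not know whether pacing is necessary: unpaced SFF might have a ratio polynomial in $d$ on all networks with bounded $\kappa$. Second, Theorem 3.4 shows that the benchmark $B_1$ cannot be attained within a constant factor when size mixes are arbitrary. It does not rule out a local policy that is within a constant factor of $J_1^*$ in that case. Proving such a guarantee would require a lower bound that accounts for the safety stock between hops.

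## References

[1] M. Alizadeh, S. Yang, M. Sharif, S. Katti, N. McKeown, B. Prabhakar and S. Shenker. pFabric: Minimal near-optimal datacenter transport. *ACM SIGCOMM*, 2013.

[2] S. L. Bell and R. J. Williams. Dynamic scheduling of a system with two parallel servers in heavy traffic with resource pooling: Asymptotic optimality of a threshold policy. *Ann. Appl. Probab.* 11, 2001.

[3] P. Brémaud. *Point Processes and Queues: Martingale Dynamics.* Springer, 1981.

[4] A. Burchard, J. Liebeherr and F. Ciucu. On superlinear scaling of network delays. *IEEE/ACM Trans. Netw.* 19, 2011.

[5] T. Chojecki and Ł. Kruk. Instability of SRPT, SERPT and SJF multiclass queueing networks. *Queueing Syst.* 101, 2022.

[6] F. Ciucu, A. Burchard and J. Liebeherr. Scaling properties of statistical end-to-end bounds in the network calculus. *IEEE Trans. Inform. Theory* 52, 2006.

[7] E. G. Coffman and I. Mitrani. A characterization of waiting time performance realizable by single-server queues. *Oper. Res.* 28, 1980.

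[8] A. El Gamal, J. Mammen, B. Prabhakar and D. Shah. Optimal throughput-delay scaling in wireless networks, Part II: Constant-size packets. *IEEE Trans. Inform. Theory* 52, 2006.

[9] I. Grosof, Z. Scully and M. Harchol-Balter. SRPT for multiserver systems. *Perform. Eval.* 127–128, 2018.

[10] J. M. Harrison, C. Mandayam, D. Shah and Y. Yang. Resource sharing networks: Overview and an open problem. *Stoch. Syst.* 4, 2014.

[11] S. Im and B. Moseley. Scheduling in bandwidth constrained tree networks. *ACM SPAA*, 2015.

[12] S. Jagabathula and D. Shah. Optimal delay scheduling in networks with arbitrary constraints. *ACM SIGMETRICS*, 2008.

[13] F. T. Leighton, B. M. Maggs, A. G. Ranade and S. B. Rao. Randomized routing and sorting on fixed-connection networks. *J. Algorithms* 17, 1994.

[14] M. Lin, A. Wierman and B. Zwart. Heavy-traffic analysis of mean response time under shortest remaining processing time. *Perform. Eval.* 68, 2011.

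[15] B. Montazeri, Y. Li, M. Alizadeh and J. Ousterhout. Homa: A receiver-driven low-latency transport protocol using network priorities. *ACM SIGCOMM*, 2018.

[16] J. Perry, A. Ousterhout, H. Balakrishnan, D. Shah and H. Fugal. Fastpass: A centralized "zero-queue" datacenter network. *ACM SIGCOMM*, 2014.

[17] J. Roberts and D. Rossi. Size-based scheduling vs fairness for datacenter flows: A queuing perspective. arXiv:2203.12983, 2022.

[18] L. Schrage. A proof of the optimality of the shortest remaining processing time discipline. *Oper. Res.* 16, 1968.

[19] D. Shah and Q. Xie. Centralized congestion control and scheduling in a datacenter. arXiv:1710.02548, 2017.

[20] I. M. Verloop, S. C. Borst and R. Núñez-Queija. Stability of size-based scheduling disciplines in resource-sharing networks. *Perform. Eval.* 62, 2005.

[21] R. Xie, Z. Scully, R. Righter and I. Grosof. Optimal scheduling in generalized switch in heavy traffic. arXiv:2609.17735, 2026.

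[22] H. Zhang and D. Ferrari. Rate-controlled static-priority queueing. *IEEE INFOCOM*, 1993.
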